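\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\title{\textbf{The Partition-Mismatch Identity by Horizontal Sections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution on the line can be compressed by averaging its quantile
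function over finitely many cells. Akbari, Liu, Hamm, and Kolouri found an
exact formula for the resulting change in squared Wasserstein distance when
two distributions use different cells. We prove their identity, in full
generality, by integrating the residual horizontally across the region
between two staircases. This one integral replaces the two orthogonality
relations and two Abel summations of the original argument. Their error
certificates then follow from the effect of cutting one cell in two. The same
cut answers a question they left open: for optimal $M$-cell sketches of
compactly supported laws, the squared-distance error is $O(M^{-3/2})$, and the
exponent cannot be increased, even for fixed pairs of laws.
\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\begin{minipage}[c]{0.5\textwidth}
\centering
\begin{tikzpicture}[scale=0.9]
\fill[blue!12] (0,0.4)--(2.4,0.4)--(2.4,1.6)--(3.8,1.6)--(3.8,2.7)
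  --(1.5,2.7)--(1.5,1)--(0,1)--cycle;
\fill[orange!25] (3.8,2.7) rectangle (4.8,3.2);
\fill[blue!12] (4.8,3.2) rectangle (6,3.8);
\draw[->] (0,0)--(6.5,0) node[right]{$u$};
\draw[->] (0,0)--(0,4.2);
\draw[very thick,blue!60!black] (0,1)--(1.5,1)--(1.5,2.7)--(4.8,2.7)
  --(4.8,3.8)--(6,3.8) node[right]{$\hat Q_\mu$};
\draw[very thick,teal] (0,0.4)--(2.4,0.4)--(2.4,1.6)--(3.8,1.6)
  --(3.8,3.2)--(6,3.2) node[right]{$\hat Q_\nu$};
\draw[dotted] (0,2.15) node[left]{$x$}--(1.5,2.15);
\draw[dotted] (1.5,1)--(1.5,0) node[below]{$\hat F_\mu(x)$};
\draw[dotted] (3.8,1.6)--(3.8,0) node[below]{$\hat F_\nu(x)$};
\draw[->,very thick,red!70!black] (1.5,2.15)--(3.8,2.15);
\node at (1.95,0.95){$+$};
\node at (4.3,2.95){$-$};
\node at (5.4,3.5){$+$};
\node[below] at (0,0){$0$};
\node[below] at (6,0){$1$};
\end{tikzpicture}
\end{minipage}\hfill
\begin{minipage}[c]{0.46\textwidth}
\caption{The signed region between two step quantiles. Every horizontal
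section starts at a cell boundary of $\hat\mu$ and ends at a cell boundary of
$\hat\nu$. Integrating the residual along these sections gives the boundary
terms of Theorem~\ref{thm:identity}.}
\label{fig:sections}
\end{minipage}
\end{figure}

Large collections of probability distributions are cheaper to compare once
each has been reduced to a short summary. Slicing \citep{rabin2012} moves the
comparison to the line, where a natural summary is a \emph{centroid sketch}:
the quantile function averaged over a few intervals. Intervals fitted to one
distribution rarely agree with those fitted to another, and the distance
between the sketches may then be too large or too small.

The main result of \citet{akbari2026}, their partition-mismatch identity,
describes this error exactly. Their proof expands a square and splits the
cross term into four inner products. Two vanish by orthogonality. The other
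two are evaluated cell by cell and rearranged by Abel summation. We know of no
other proof.

In this note, we keep the cross term whole and view it as an integral over the
region in Figure~\ref{fig:sections}. The horizontal sections of this region
end at cell boundaries, which is where the centroid condition applies. Their
endpoints stay fixed between consecutive atoms, so the atom increments in the
identity appear directly, as heights of strips. The original proof is only a
paragraph long, and the saving in length is correspondingly small. The gain is
that no term is split off or rearranged, and the formula can be read from the
picture.

The note contains three results:
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{The identity from one integral.} Theorem~\ref{thm:identity}
covers all laws with finite second moment, all partitions, and unequal cell
counts. Its proof uses no lemma.
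\item \textbf{The certificates from one cut.} The sign of the boundary terms,
their energy bound, and their Lipschitz bound have three separate arguments in
\citet{akbari2026}. One calculation gives all three
(Corollary~\ref{cor:certificates}).
\item \textbf{The exponent for optimal sketches.} That calculation also shows
that the worst-case exponent for compactly supported laws is $3/2$ rather than
$2$ (Proposition~\ref{prop:optimal} and Example~\ref{ex:sharp}). The first two
results do not depend on this one.
\end{itemize}

\section{Related Work}

\noindent\textbf{Distances between summaries.}
The statements of Theorem~\ref{thm:identity},
Corollary~\ref{cor:certificates}, and the sliced bounds are due to
\citet{akbari2026}. Earlier, \citet{beugnot2021} controlled transport between
$k$-means summaries by the triangle inequality. \citet{jacobs2026} expand the
squared cost to obtain faster rates for H\"older densities rounded to a common
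grid.

\smallskip\noindent\textbf{Transport on the line.}
Our change in the order of integration is borrowed from the classical proof
that $\int\abs{Q_\mu-Q_\nu}=\int\abs{F_\mu-F_\nu}$, the two formulas for $W_1$
\citep{vallender1974,santambrogio2015}. We give the region a sign and weight
it by the residual. The sign of the residual primitive is an instance of the
integrated-quantile description of convex order
\citep[Theorem~3.A.5]{shaked2007}.

\smallskip\noindent\textbf{Splitting and merging cells.}
The cost of merging two cells is the standard formula associated with the
clustering method of \citet{ward1963}. \citet[Lemma~8]{akbari2026} compare a
split with a merge for densities bounded above and below; we use the same
exchange without assuming a density. The formula for $\varphi_\nu$ in
Lemma~\ref{lem:cut} appears, as a double integral, in their treatment of
Lipschitz quantiles. Example~\ref{ex:sharp} relates cell sizes to increments
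of the optimal error, an idea found in the micro--macro inequalities of
\citet{graf2012}.

\section{Centroid Sketches}

\noindent\textbf{Notation.}
We write $\Pcal_2(\R)$ for the laws on $\R$ with finite second moment, and
$\norm\cdot$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$L^2(0,1)$. Integrals are oriented: $\int_s^t=-\int_t^s$. The distribution
function $F_\mu$ and quantile function $Q_\mu$ of a law are related by
\begin{equation}\label{eq:inverse}
 Q_\mu(u)\le x\iff u\le F_\mu(x),\qquad u\in(0,1),\ x\in\R.
\end{equation}
The only fact we need about transport is the classical formula
$W_2(\mu,\nu)=\norm{Q_\mu-Q_\nu}$ for $\mu,\nu\in\Pcal_2(\R)$
\citep[Chapter~2]{santambrogio2015}.

\begin{definition}[centroid sketch]
Given $\mu\in\Pcal_2(\R)$ and boundaries $0=s_0<\dots<s_M=1$, let $b_j$ be the
average of $Q_\mu$ over the \emph{cell} $(s_{j-1},s_j]$. The \emph{centroid
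sketch} is $\hat\mu=\sum_j(s_j-s_{j-1})\delta_{b_j}$. We denote its quantile
and distribution functions by $\hat Q_\mu$ and $\hat F_\mu$, and define its
\emph{residual}, \emph{residual primitive}, and \emph{energy} by
\[
 r_\mu=Q_\mu-\hat Q_\mu,\qquad
 \varphi_\mu(s)=\int_0^s r_\mu(u)\,du,\qquad
 \varepsilon_\mu^2=\norm{r_\mu}^2.
\]
\end{definition}

The atoms $b_j$ are nondecreasing, so $\hat Q_\mu=b_j$ on the $j$th cell. With
$b_0=-\infty$ and $b_{M+1}=\infty$, the definition says that
\begin{equation}\label{eq:sketch}
 \hat F_\mu(x)=s_j\ \text{ for } b_j\le x<b_{j+1},
 \qquad \varphi_\mu(s_j)=0
 \qquad(0\le j\le M).
\end{equation}

\section{Theory}

Fix $\mu,\nu\in\Pcal_2(\R)$. Let $\hat\mu$ be as above, let $\hat\nu$ have
boundaries $t_0,\dots,t_N$ and atoms $c_1,\dots,c_N$, and put
$D=W_2(\hat\mu,\hat\nu)$.

\subsection{The distance identity}

\begin{theorem}[partition-mismatch identity; \citealp{akbari2026}]
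\label{thm:identity}
Every pair of centroid sketches satisfies
\begin{equation}\label{eq:identity}
 W_2^2(\mu,\nu)-D^2=\norm{r_\mu-r_\nu}^2
 +2\sum_{j=1}^{M-1}(b_{j+1}-b_j)\varphi_\nu(s_j)
 +2\sum_{k=1}^{N-1}(c_{k+1}-c_k)\varphi_\mu(t_k).
\end{equation}
\end{theorem}

\begin{proof}
With $r=r_\mu-r_\nu$, the left side is
$\norm r^2+2\langle\hat Q_\mu-\hat Q_\nu,r\rangle$. The inner product equals
\[
 \int_0^1\!\int_{\hat Q_\nu(u)}^{\hat Q_\mu(u)}r(u)\,dx\,du
 =\int_\R\int_{\hat F_\mu(x)}^{\hat F_\nu(x)}r(u)\,du\,dx
 =\int_\R\Bigl[\varphi_\nu\bigl(\hat F_\mu(x)\bigr)
              +\varphi_\mu\bigl(\hat F_\nu(x)\bigr)\Bigr]dx,
\]
by Fubini's theorem and because each primitive vanishes at its own boundaries.
By \eqref{eq:sketch}, the two step functions in brackets integrate to the two
sums in \eqref{eq:identity}.
\end{proof}

The limits of integration are those of Figure~\ref{fig:sections}. Indeed, by
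\eqref{eq:inverse}, the signed indicator of the region is
\[
 \one\{\hat Q_\nu(u)\le x\}-\one\{\hat Q_\mu(u)\le x\}
 =\one\{u\le\hat F_\nu(x)\}-\one\{u\le\hat F_\mu(x)\}.
\]
Fubini's theorem applies because the region is bounded and $r$ is integrable.
Crossing staircases, repeated atoms, and common boundaries need no separate
treatment.

\begin{corollary}[distance certificates; \citealp{akbari2026}]
\label{cor:certificates}
Let $S=\varepsilon_\mu+\varepsilon_\nu$, $\Delta_\mu=b_M-b_1$, and
$\Delta_\nu=c_N-c_1$, and let $q_\mu,q_\nu$ be the largest cell masses. For
$s\in[t_{k-1},t_k]$ put
\[
 \omega_\nu(s)=\Bigl(\frac{(s-t_{k-1})(t_k-s)}{t_k-t_{k-1}}
 \int_{t_{k-1}}^{t_k}r_\nu^2\Bigr)^{1/2},
\]
and likewise for $\mu$. Set
\begin{align*}
 H_{\mathrm{cell}}&=2\sum_{j=1}^{M-1}(b_{j+1}-b_j)\omega_\nu(s_j)
   +2\sum_{k=1}^{N-1}(c_{k+1}-c_k)\omega_\mu(t_k),\\
 H_0&=\Delta_\mu\sqrt{q_\nu}\,\varepsilon_\nu
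   +\Delta_\nu\sqrt{q_\mu}\,\varepsilon_\mu.
\end{align*}
Then $H_{\mathrm{cell}}\le H_0$, and for $H$ equal to either,
\begin{gather}
 -H\le W_2^2(\mu,\nu)-D^2\le S^2,\label{eq:cert}\\
 \max\bigl\{D-S,\sqrt{(D^2-H)_+}\bigr\}\le W_2(\mu,\nu)\le\sqrt{D^2+S^2}.
 \label{eq:interval}
\end{gather}
If $Q_\mu,Q_\nu$ have Lipschitz constants $A_\mu,A_\nu$, one may also take
$H=\frac14(\Delta_\mu A_\nu q_\nu^2+\Delta_\nu A_\mu q_\mu^2)$.
\end{corollary}

Appendix~\ref{app:cert} derives these bounds by expressing $\varphi_\nu(s)$
through the energy that $\hat\nu$ would save with one more boundary at $s$.

\subsection{Sliced bounds}

The passage to higher dimensions is the same as in \citet{akbari2026}. Project
two laws in $\Pcal_2(\R^d)$ on $L$ shared directions and sketch each
projection. Let $\SW_{2,\Theta}$, $D_\Theta$, $E_\mu$, and $E_\nu$ be the root
mean squares over the slices of $W_2$, $D$, $\varepsilon_\mu$, and
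$\varepsilon_\nu$, and let $\bar H$ be the mean of the budgets $H$. Then
\[
 -\bar H\le\SW_{2,\Theta}^2-D_\Theta^2\le(E_\mu+E_\nu)^2,
 \qquad \abs{\SW_{2,\Theta}-D_\Theta}\le E_\mu+E_\nu.
\]
These follow from \eqref{eq:cert} and $\abs{W_2-D}\le S$ on each slice,
together with the triangle inequality in $\R^L$.

\subsection{Rates for optimal sketches}

Call an $M$-cell sketch $\hat\mu$ \emph{optimal} if it minimizes
$W_2(\mu,\cdot)$ among laws with at most $M$ atoms. A minimizer exists for
every $\mu\in\Pcal_2(\R)$ and is a centroid sketch
\citep[Sections~3--4]{graf2000}. \citet[Example~10]{akbari2026} ask whether
optimal sketches with $\varepsilon_\mu,\varepsilon_\nu=O(M^{-1})$ always have
squared-distance error $O(M^{-2})$.

\begin{proposition}[optimal sketches on bounded intervals]\label{prop:optimal}
Suppose each of $\mu,\nu$ is supported in an interval of length $R$ and has an
optimal $M$-cell sketch. Then $\varepsilon_\mu,\varepsilon_\nu\le R/(2M)$ and,
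with $q=\max\{q_\mu,q_\nu\}\le1$,
\[
 -\frac{2R^2\sqrt q}{M^{3/2}}\le W_2^2(\mu,\nu)-D^2\le\frac{R^2}{M^2}.
\]
\end{proposition}

For bounded supports the answer is therefore yes when $q=O(M^{-1})$, with no
regularity assumption. In general it is no: for every exponent above $3/2$,
Example~\ref{ex:sharp} gives a fixed pair of laws on $[0,1]$ for which that
rate fails. The proofs are in Appendices~\ref{app:optimal}
and~\ref{app:sharp}.

\section{Conclusion}

The boundary terms of the partition-mismatch identity are the integral of the
residual over the region between two step quantiles, taken in horizontal
sections. Each term is controlled by the energy saved by one cut. Bounding
this saving by the energy of the cell gives the known certificates. Bounding
it by the cost of a merge gives the best exponent for optimal sketches of
compactly supported laws.

\begin{thebibliography}{10}

\bibitem[Akbari et~al.(2026)]{akbari2026}
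E.~Akbari, J.~Liu, K.~Hamm, and S.~Kolouri.
Sliced Wasserstein sketches with error certificates.
arXiv:2610.20788, 2026.

\bibitem[Beugnot et~al.(2021)]{beugnot2021}
G.~Beugnot, A.~Genevay, K.~Greenewald, and J.~Solomon.
Improving approximate optimal transport distances using quantization.
arXiv:2102.12731, 2021.

\bibitem[Graf and Luschgy(2000)]{graf2000}
S.~Graf and H.~Luschgy.
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem[Graf et~al.(2012)]{graf2012}
S.~Graf, H.~Luschgy, and G.~Pag\`es.
The local quantization behavior of absolutely continuous probabilities.
\emph{Annals of Probability}, 40(4), 2012. arXiv:1009.5093.

\bibitem[Jacobs and Phillips(2026)]{jacobs2026}
P.~M. Jacobs and J.~M. Phillips.
Optimizing computational-statistical runtime for Wasserstein distance
estimation. arXiv:2605.20122, 2026.

\bibitem[Rabin et~al.(2012)]{rabin2012}
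J.~Rabin, G.~Peyr\'e, J.~Delon, and M.~Bernot.
Wasserstein barycenter and its application to texture mixing.
In \emph{Scale Space and Variational Methods in Computer Vision}.
Springer, 2012.

\bibitem[Santambrogio(2015)]{santambrogio2015}
F.~Santambrogio.
\emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem[Shaked and Shanthikumar(2007)]{shaked2007}
M.~Shaked and J.~G. Shanthikumar.
\emph{Stochastic Orders}. Springer, 2007.

\bibitem[Vallender(1974)]{vallender1974}
S.~S. Vallender.
Calculation of the Wasserstein distance between probability distributions on
the line. \emph{Theory of Probability and Its Applications}, 18(4):784--786,
1974.

\bibitem[Ward(1963)]{ward1963}
J.~H. Ward, Jr.
Hierarchical grouping to optimize an objective function.
\emph{Journal of the American Statistical Association}, 58:236--244, 1963.

\end{thebibliography}

\appendix

\section{Proofs}

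\subsection{Proof of Corollary~\ref{cor:certificates}}\label{app:cert}

\begin{lemma}[cutting a cell]\label{lem:cut}
Let $s$ cut a cell of a centroid sketch $\hat\nu$ into a left piece of length
$\alpha>0$ and a right piece of length $\beta>0$. Put
$p=\alpha\beta/(\alpha+\beta)$, and let $g\ge0$ be the average of $Q_\nu$ on
the right piece minus its average on the left. Adding the boundary $s$ lowers
the energy by $G=pg^2$, and
\[
 \varphi_\nu(s)=-pg=-\sqrt{pG}.
\]
\end{lemma}

\begin{proof}
The averages of $r_\nu$ on the two pieces differ by $g$ and have weighted mean
zero, so they are $-pg/\alpha$ and $pg/\beta$. The first gives
$\varphi_\nu(s)=-pg$. Subtracting these averages from $r_\nu$ lowers its
energy by $\alpha(pg/\alpha)^2+\beta(pg/\beta)^2=pg^2$.
\end{proof}

A cut cannot save more than the energy of its cell, and $p\le q_\nu/4$. Hence
\[
 0\le-\varphi_\nu(s)\le\omega_\nu(s)\le\tfrac12\sqrt{q_\nu}\,\varepsilon_\nu.
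\]
In the Lipschitz case $g\le A_\nu(\alpha+\beta)/2$, so
$-\varphi_\nu(s)\le A_\nu q_\nu^2/8$. These bounds are trivial at cell
boundaries, and they hold for $\mu$ as well. Insert them in
\eqref{eq:identity}, where the atom increments are nonnegative with sums
$\Delta_\mu,\Delta_\nu$, and $\norm{r_\mu-r_\nu}\le S$. This gives
$H_{\mathrm{cell}}\le H_0$ and \eqref{eq:cert} for all three budgets. Square
roots and the triangle inequality $W_2(\mu,\nu)\ge D-S$ give
\eqref{eq:interval}. \qed

\subsection{Proof of Proposition~\ref{prop:optimal}}\label{app:optimal}

Rounding to the midpoints of $M$ equal subintervals moves each point by at
most $R/(2M)$. Thus $\varepsilon_\mu,\varepsilon_\nu\le R/(2M)$, and
\eqref{eq:cert} gives the upper bound.

Now cut a cell of $\hat\nu$ at $s$, saving energy $G$. Let $w_1,\dots,w_{M+1}$
be the new cell masses and $g_1,\dots,g_M$ the gaps between consecutive new
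atoms. By Lemma~\ref{lem:cut}, deleting the $i$th interior boundary raises the
energy by at most $w_ig_i^2$. The result has $M$ cells, so optimality forces
$G\le w_ig_i^2$ for every $i$. H\"older's inequality gives
\[
 MG^{1/3}\le\sum_{i=1}^M w_i^{1/3}g_i^{2/3}
 \le\Bigl(\sum_{i=1}^M w_i\Bigr)^{1/3}\Bigl(\sum_{i=1}^M g_i\Bigr)^{2/3}
 \le R^{2/3}.
\]
Therefore $-\varphi_\nu(s)=\sqrt{pG}\le\frac12R\sqrt q\,M^{-3/2}$, and
likewise for $\mu$. Since $\Delta_\mu,\Delta_\nu\le R$, the lower bound
follows from \eqref{eq:identity}. \qed

\subsection{Sharpness of the exponent}\label{app:sharp}

\begin{example}[a fixed pair with error larger than $M^{-2}$]\label{ex:sharp}
Let $Q_\mu(u)=u$ and $Q_\nu(u)=u^\gamma$ with $\gamma>4$, and use optimal
$M$-cell sketches, so that $\varepsilon_\mu,\varepsilon_\nu\le1/(2M)$. There
is $C_\gamma>0$ such that, for infinitely many $M$,
\[
 D^2-W_2^2(\mu,\nu)\ge C_\gamma M^{-\kappa},
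 \qquad \kappa=\frac{3(\gamma+2)}{2\gamma+1}.
\]
Here $\kappa<2$, and $\kappa\to3/2$ as $\gamma\to\infty$.
\end{example}

\begin{proof}
We first find a heavy cell of $\hat\nu$. Let $e_M$ be the optimal $M$-cell
energy of $\nu$. The density of $\nu$ is at least $1/\gamma$ on $(0,1)$, and
the points within $1/(4M)$ of $M$ atoms have total length at most $1/2$. Hence
$e_M\ge1/(32\gamma M^2)$. Since $e_M=\sum_{m>M}(e_{m-1}-e_m)$ and
$\sum_{m>M}m^{-3}\le1/(2M^2)$, infinitely many $M$ satisfy
\[
 e_{M-1}-e_M\ge\frac1{16\gamma M^3}.
\]
Consider only such $M$. By Lemma~\ref{lem:cut}, deleting the boundary $t_1$
raises the energy by at most $t_2\cdot t_2^{2\gamma}$, so
$t_2^{2\gamma+1}\ge e_{M-1}-e_M$. One of the first two cells therefore has
mass
\[
 w\ge t_2/2\ge\tfrac12(16\gamma M^3)^{-1/(2\gamma+1)}.
\]

Cut this cell at a point $s$ of its middle half, so that $p\ge3w/16$. For $u$
in the left piece and $v$ in the right, $v^\gamma-u^\gamma\ge(v-u)^\gamma$,
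and the average of $v-u$ is $w/2$. Jensen's inequality gives
$g\ge(w/2)^\gamma$. Thus $-\varphi_\nu\ge\frac{3w}{16}(w/2)^\gamma$ throughout
the middle half.

A sketch of the uniform law $\mu$ has energy
$\frac1{12}\sum_j(s_j-s_{j-1})^3$, so the optimal one has $s_j=j/M$ and
$b_{j+1}-b_j=1/M$. As $wM\to\infty$, the middle half contains at least $wM/4$
of the points $s_j$ for large $M$. All other boundary terms in
\eqref{eq:identity} are nonpositive, and $\norm{r_\mu-r_\nu}^2\le M^{-2}$.
Hence
\[
 D^2-W_2^2(\mu,\nu)
 \ge2\cdot\frac{wM}{4}\cdot\frac1M\cdot\frac{3w}{16}\Bigl(\frac w2\Bigr)^{\gamma}
 -\frac1{M^2}
 =\frac{3\,w^{\gamma+2}}{2^{\gamma+5}}-\frac1{M^2}.
\]
The first term is at least a positive constant times $M^{-\kappa}$, and it
dominates the second because $\kappa<2$.
\end{proof}

\end{document}
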